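# Stale E Steps Can Accelerate the EM Algorithm: Sharp Limits for Distributed EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed EM (DEM) algorithm performs its M step once a $\gamma$-fraction of the workers has reported, and it reuses old E steps for the others. It is generally assumed that this costs iterations. We ask whether it can save them, and we determine how many. Suppose that the workers report in turn and the parameter has dimension $P$. Among problems on which EM is slow, the largest ratio of the speed of DEM to that of EM, both measured per iteration, has exact order $P^{\alpha(\gamma)}$. The exponent is positive for every rational $\gamma\in(0,1)$ except $\gamma=1/2$, and we compute it in closed form for the incremental EM with any number of blocks. The speed-up remains unbounded when the data subsets carry the same missing information up to any fixed relative error. If the order of reporting may depend on the problem, then two parameters and three workers already give an unbounded speed-up. There is nevertheless a universal limit. If EM has rate $\lambda$, then no order reduces every initial error to a fraction $\eta$ of its size in fewer than $\frac{1+\lambda}{1-\lambda}\cdot\frac{1-\eta}{1+\eta}$ iterations. This bound is attained as $\lambda\to1$ with one stale worker at a time. The results are local for regular models and exact for regression with missing responses.

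## 1 Introduction

The EM algorithm (Dempster et al. 1977) visits all the data before each update of the parameter. Srivastava, DePalma and Liu (2018) remove this requirement. Their DEM algorithm stores the data on $K$ workers, and a manager updates the parameter as soon as $N=\gamma K$ of them have returned an E step. They describe $\gamma$ as a compromise: a value below 1 shortens each iteration but increases the number of iterations. Their experiments agree with this description. Our goal is to find out whether the second half of the compromise is necessary. Can an algorithm that only omits some of the work of EM converge in fewer iterations than EM?

Earlier work on partial E steps compares algorithms at equal amounts of work. Neal and Hinton (1998) observed in a mixture example that their incremental EM (IEM), the case $N=1$, needs about half as many passes through the data as EM. Thiesson et al. (2001) and Ng and McLachlan (2003) studied how the gain depends on the number of blocks. Karimi et al. (2019) and Fort et al. (2021) bounded the complexity of randomized variants. The rate theorem of Srivastava et al. (2018) concerns a subsequence along which the same workers report, so it does not involve the order of reporting. None of these results suggests that one partial E step can be worth more than one full E step.

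The theory of linear iterations points the same way. Tsitsiklis (1989) proved that a monotone iteration is fastest when every component is updated at every step. Asynchrony can help a Jacobi iteration that overshoots (Wolfson-Pou and Chow 2018), but the rate matrix of EM has no negative eigenvalues. Comparisons of update orders for coordinate descent are made per sweep (Hannah and Yin 2017; Gürbüzbalaban et al. 2018; Sun and Ye 2021; Zhu et al. 2026). The nearest question to ours comes from Markov chains. Omitting updates cannot speed up a monotone spin system started from its top state (Peres and Winkler 2013), and there are counterexamples without monotonicity (Holroyd 2011). We know of no earlier result that shows such a gain for EM or determines its possible size.

We give two sharp answers. For a fixed periodic order, the largest speed-up is of the order of a power of the dimension (Theorem 4.2). When the workers report in turn, the power is positive unless $\gamma=1/2$ (Theorems 4.3 and 4.4). In particular, the factor of two of Neal and Hinton is not an upper bound: with three blocks, one step of IEM can be worth arbitrarily many steps of EM. For orders that depend on the problem, we find the least number of iterations needed for a given accuracy, including the leading constant (Theorem 4.5). In units of $1/(1-\lambda)$, this number stays below 2 as $\eta\to0$, whereas EM needs $\log(1/\eta)$.

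The gain arises because the missing information matrices of different workers need not commute. The order of reporting then rotates the error from directions in which EM is slow into directions in which it is fast. Rotation is a known way to accelerate diffusions, where it is added on purpose (Hwang et al. 1993; Lelièvre et al. 2013). In DEM it comes from staleness alone and its strength is limited, which produces the fractional exponents. Our matrix lemma is a finite-dimensional counterpart of the Keldysh–Lidskii theory of sectorial operators (Gohberg and Krein 1969, Chapter V), with fractional integration as the extremal example. The exponent for IEM is computed by the finite Fourier method used for polygons by Schoenberg (1950).

## 2 Motivating example: regression with missing responses

Consider a Gaussian linear regression with unit variance in which some responses are missing. The E step replaces them by fitted values, and the M step is least squares (Healy and Westmacott 1956). Take two coefficients and a small $\delta>0$. Let the observed rows of the design have cross-product matrix $D=\operatorname{diag}(\delta,\delta^{1/2})$. Workers 1 and 2 each hold one missing response, with design rows
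$$5^{-1/2}\delta^{-1/8}(1,-2)D^{1/2}\quad\text{and}\quad5^{-1/2}\delta^{-1/8}(1,2)D^{1/2}.$$
Worker 3 holds further missing responses, chosen so that the complete design has cross-product matrix $I$. The rate of EM is $1-\delta$.

Run DEM in four phases. The first and last consist of $\lceil\delta^{-3/4}\rceil$ ordinary EM iterations. The second and third each consist of $\lceil0.8\,\delta^{-1}\log6\rceil$ iterations. Worker 1 reports only in the first iteration of the second phase, and worker 2 reports only in the first iteration of the third. The other workers report throughout.

Measure the error by $D^{1/2}(\theta_t-\hat\theta)$ and let $\delta\to0$. The proof of Theorem 4.5 shows that the four phases act on it as
$$(a,b)\ \mapsto\ (a,0)\ \mapsto\ (a/3,-a/3)\ \mapsto\ (0,-a/6)\ \mapsto\ (0,0).$$
Thus DEM removes all but a vanishing fraction of every initial error in about $2.87/\delta$ iterations. After the same number of iterations, EM retains a fraction $6^{-8/5}\approx0.057$ of the error in the first coordinate. If the four phases are repeated periodically, the ratio of the speed of DEM to that of EM tends to infinity as $\delta\to0$.

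## 3 Basic setup of DEM near a mode

Let $\theta\in\mathbb R^P$. Let $Q_k(\theta\mid\theta')$ be the conditional expectation, under $\theta'$, of the complete-data log likelihood of the subset on worker $k$. A *schedule* is a sequence of sets $U_t\subseteq\{1,\dots,K\}$, where $U_t$ lists the workers that report in iteration $t$. The algorithm of Srivastava et al. (2018) is as follows.

**Scheme 1.** Start from $\theta_0$, with copies $\theta_{k,0}=\theta_0$ for all $k$. For $t=1,2,\dots$:

(a) Set $\theta_{k,t}=\theta_{t-1}$ if $k\in U_t$, and $\theta_{k,t}=\theta_{k,t-1}$ otherwise.

(b) Let $\theta_t$ maximize $\sum_kQ_k(\theta\mid\theta_{k,t})$.

EM is the case in which every worker always reports. The *round-robin* schedule with $\gamma=N/K$ is
$$U_t=\{N(t-1)+1,\dots,Nt\}\pmod K .$$
It always refreshes the oldest E steps, and it is the cyclic IEM when $N=1$. Once every worker has reported, worker $Nt-j$ holds the copy $\theta_{t-\ell_j}$ after iteration $t$, where
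$$\ell_j=1+\lfloor j/N\rfloor\quad(j=0,\dots,K-1).$$
We write $\bar\ell$ for the average of these lags.

Let $\hat\theta$ be an interior local mode and a fixed point of EM. We make the assumptions that are usual in the study of EM rates.

1. Each $Q_k$ is twice continuously differentiable near $(\hat\theta,\hat\theta)$, and differentiation may be exchanged with integration.
2. The complete-data and observed-data information matrices at $\hat\theta$ are positive definite.
3. When all copies are near $\hat\theta$, the M step returns the stationary point of its objective that is near $\hat\theta$.

Choose linear coordinates in which the complete-data information is $I$. The mixed second derivative $A_k$ of $Q_k$ at $(\hat\theta,\hat\theta)$ is the conditional covariance of the complete-data score of subset $k$, that is, its missing information (Louis 1982). Put $J=\sum_kA_k$, so that $D=I-J$ is the observed information. By the implicit function theorem, the errors $e_t=\theta_t-\hat\theta$ and $x_{k,t}=\theta_{k,t}-\hat\theta$ satisfy, to first order,
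$$x_{k,t}=\begin{cases}e_{t-1},&k\in U_t,\\ x_{k,t-1},&k\notin U_t,\end{cases}\qquad e_t=\sum_{k=1}^KA_kx_{k,t}.\tag{1}$$

All our results concern (1). We therefore call a tuple $(A_1,\dots,A_K)$ of real positive semidefinite $P\times P$ matrices a *model* if $\lambda=\lambda_{\max}(J)$ lies in $(0,1)$. Every model arises from a regression as in Section 2: let the missing rows on worker $k$ have cross-product matrix $A_k$, and let the observed rows have cross-product matrix $D$. For this regression, (1) holds exactly from every starting point.

## 4 Theory of acceleration by stale E steps

### 4.1 Notation and background

Define $\Phi_t$ by $e_t=\Phi_te_0$. For EM, $\Phi_t=J^t$ and the rate of convergence is $\lambda$. We measure errors by $\|e\|_{\rm obs}=|D^{1/2}e|$, whose square is twice the loss of log likelihood to second order. The same symbol denotes the induced matrix norm.

We call a schedule *periodic* if $U_{t+T}=U_t$ for some $T$ and every worker reports in each period. One period then acts linearly on the copies $(x_{1,t},\dots,x_{K,t})$. The rate $\rho$ of DEM is the $T$th root of the spectral radius of this map. Its *speed-up* is
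$$\log\rho\,/\log\lambda ,$$
the number of EM iterations that one DEM iteration is worth in the long run. This comparison gives DEM no credit for its cheaper iterations.

We first record four elementary cases in which staleness does not help. The proofs of all theorems are in the supplementary material.

**Theorem 4.1.** *Let $v$ be a unit vector with $Jv=\lambda v$.*

1. *If $v$ is an eigenvector of every $A_k$, then $v^T\Phi_tv\ge\lambda^t$ for every schedule.*
2. *If the sets $U_t$ are independent and contain each worker with probability $\gamma$, then $\mathbb E(v^T\Phi_tv)=\lambda\{1-\gamma(1-\lambda)\}^{t-1}\ge\lambda^t$.*
3. *If the schedule has period two, then $\rho\ge\lambda$.*
4. *If $A_k=J/K$ for all $k$, then the round-robin rate is the positive solution of $\lambda\sum_j\rho^{-\ell_j}=K$. The speed-up tends to $1/\bar\ell$ as $\lambda\to1$.*

Since $\rho$ is continuous in the $A_k$, the last case describes a random partition into large subsets with $P$ and $K$ fixed. It gives $\bar\ell=1.3$, $1.5$ and $2.2$ for $\gamma=0.7$, $0.5$ and $0.3$, in qualitative agreement with the experiments of Srivastava et al. (2018). For IEM it gives $\bar\ell=(K+1)/2$ iterations, or about half a pass, as Neal and Hinton (1998) observed.

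### 4.2 Largest speed-up of a periodic schedule

Acceleration matters most when EM is slow. For a fixed periodic schedule, define
$$S(P)=\limsup_{\lambda\to1}\ \sup\ \frac{\log\rho}{\log\lambda},$$
where the supremum is over all models of dimension $P$ with EM rate $\lambda$.

**Theorem 4.2.** *For every periodic schedule there are $\alpha\in[0,1)$ and $c>0$ such that*
$$cP^\alpha\le S(P)\le10(P+1)^\alpha\qquad\text{for all }P\ge1 .$$

The exponent is the value of a finite-dimensional maximization problem, stated in (S6). If $\alpha>0$, then the schedule beats EM by any prescribed factor on some model. The next theorem shows that this happens for the most natural schedule.

**Theorem 4.3.** *The exponent of the round-robin schedule depends only on $\gamma=N/K\in(0,1)$. It satisfies $\alpha(\gamma)=0$ if and only if $\gamma=1/2$. Moreover,*
$$\alpha(1/K)=\frac2\pi\arctan\left\{\max_{1\le m<K}\ \frac{\sum_{j=1}^m\cot(\pi j/K)}{K+1+m}\right\}.\tag{2}$$

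For three blocks, the expression in braces is $1/(5\sqrt3)$. It grows like $\pi^{-1}\log K$, so $\alpha(1/K)\to1$. Some values of (2) are given below.

| $K$ | 2 | 3 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| $\alpha(1/K)$ | 0 | 0.073 | 0.105 | 0.226 | 0.313 |

The schedule with $\gamma=1/2$ has period two. By Theorems 4.1–4.3, one half is therefore the only fraction below 1 for which round-robin DEM can never have a better rate than EM.

One might suspect that the gain requires very dissimilar subsets. Call a model *$\varepsilon$-balanced* if
$$(1-\varepsilon)J/K\preceq A_k\preceq(1+\varepsilon)J/K\qquad(k=1,\dots,K),$$
and define $S_\varepsilon(P)$ by restricting the supremum in $S(P)$ to such models.

**Theorem 4.4.** *Let $0<\varepsilon\le1$, and consider the round-robin schedule with $\gamma\in(0,1)$ and $\gamma\ne1/2$. Then $S_\varepsilon(P)\ge cP^a$ for some $a,c>0$ and all $P$. If $N=1$, then $cP^a\le S_\varepsilon(P)\le10(P+1)^a$ with*
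$$a=\frac2\pi\arctan\frac{\varepsilon^2\cot(\pi/K)}{K+1+\varepsilon^2}.\tag{3}$$

Thus no fixed degree of balance rules out acceleration in all dimensions. For IEM the exponent in (3) is of order $\varepsilon^2$, so the speed-up stays bounded as long as $\varepsilon^2\log P$ does.

### 4.3 Speed limit for arbitrary schedules

The example in Section 2 escapes Theorem 4.2 because its schedule changes with $\lambda$. The speed-up is then unbounded already for $P=2$, so we ask instead how soon a given accuracy can be reached. Put
$$\tau=\frac{1+\lambda}{1-\lambda}.$$

**Theorem 4.5.**

1. *For every model, every schedule and every $t$,*
$$\|\Phi_t\|_{\rm obs}\ge\frac{\tau-t}{\tau+t}.$$
*Hence $\|\Phi_t\|_{\rm obs}\le\eta$ requires $t\ge\tau(1-\eta)/(1+\eta)$.*
2. *Let $\eta\in(0,1)$ and $\kappa>0$. For all sufficiently large $K$ and all $\lambda$ sufficiently close to 1, there are a model with $P=2$ and EM rate $\lambda$, and a schedule with $|U_t|\ge K-1$, such that $\|\Phi_t\|_{\rm obs}\le\eta$ for some*
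$$t\le(1+\kappa)\,\tau\,\frac{1-\eta}{1+\eta}.$$
3. *In the example of Section 2, $\|\Phi_t\|_{\rm obs}\to0$ as $\delta\to0$, where $t\sim\frac85\delta^{-1}\log6$ is the total length of the four phases.*

Part 2 applies to every $\gamma<1$, because $K$ may be taken large. To have exactly $K-1$ reports in every iteration, include one worker without missing data and omit it whenever the others all report.

As $\lambda\to1$, EM needs about $(\tau/2)\log(1/\eta)$ iterations to reach accuracy $\eta$. The largest factor that stale E steps can save at this accuracy therefore tends to
$$\frac{1+\eta}{2(1-\eta)}\log\frac1\eta .$$
This factor exceeds 1 for every $\eta\in(0,1)$, and it is about 8 for $\eta=10^{-7}$.

## 5 Discussion

The number of iterations of DEM is not governed by $\gamma$ alone. It also depends on the order of reporting and on how the missing information is spread over the workers. The usual compromise holds for similar subsets in fixed dimension and, in mean, for independent random schedules. It fails in general, and Theorems 4.2–4.5 determine by how much. The proofs identify (1) with block gradient descent with unit step on a quadratic whose Hessian lies between 0 and $I$. They therefore also show that skipping blocks can accelerate gradient descent without any change of step size.

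Our examples are extremal, and we do not claim that they are typical of data analysis. The round-robin exponents are small, our lower bounds exceed 1 only in high dimension, and they concern asymptotic rates. The schedules of Theorem 4.5 need only two dimensions, but they use knowledge of the information matrices. Since a manager can estimate those matrices, it would be interesting to choose the partition and the schedule adaptively. We also leave open a closed form for $\alpha(\gamma)$ when $1/\gamma$ is not an integer, and the best round-robin rate when $\lambda$ is fixed and $P\to\infty$.

---

# Supplementary Material

## 1 Preliminary results

We work over $\mathbb C$, with inner products linear in the first argument. We write $\operatorname{spr}$ for the spectral radius. The numerical range of a matrix $X$ is $\{\langle Xv,v\rangle:|v|=1\}$. The only nonelementary result that we use is the theorem of Crouzeix and Palencia (2017): if $f$ is holomorphic on a neighborhood of the numerical range of $X$, then $\|f(X)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that set.

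### 1.1 DEM as block gradient descent

A *system* is a tuple of Hermitian positive semidefinite matrices $A_k$ with $J=\sum_kA_k\preceq I$. Balance is defined as for models. Let $H=H_1\oplus\dots\oplus H_K$ be a finite-dimensional space with orthogonal projections $\Pi_k$ onto its blocks, and put $\Pi_U=\sum_{k\in U}\Pi_k$.

A *lift* of the system is a map $V:\mathbb C^P\to H$ with $V^*\Pi_kV=A_k$ for all $k$. The standard lift is the Naimark dilation $Ve=(A_1^{1/2}e,\dots,A_K^{1/2}e)$. For any lift, put
$$G=I-VV^*.$$
Then $V^*V=J$ and $0\preceq G\preceq I$, and the smallest eigenvalue of $G$ is $1-\lambda$. Conversely, every $G$ with $0\preceq G\preceq I$ comes from a system, through $V=(I-G)^{1/2}$.

Put $u_t=\sum_k\Pi_kVx_{k,t}$. Then (1) becomes
$$u_1=Ve_0,\qquad e_t=V^*u_t\ \ (t\ge1),\qquad u_t=(I-\Pi_{U_t}G)u_{t-1}\ \ (t\ge2).\tag{S1}$$
For a periodic schedule, let $\Psi=(I-\Pi_{U_T}G)\cdots(I-\Pi_{U_1}G)$. Then
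$$\rho^T=\operatorname{spr}(\Psi).\tag{S2}$$
Indeed, the map $\Lambda:(x_k)\mapsto\sum_k\Pi_kVx_k$ intertwines the period map of the copies with $\Psi$. Every block is overwritten during a period, so the first map vanishes on $\ker\Lambda$ and the second takes values in the range of $\Lambda$. The two maps therefore have the same nonzero eigenvalues.

### 1.2 The effect of one period

Fix a periodic schedule and a matrix $0\preceq G\preceq I$. For $r\in H$, define
$$y_0=0,\qquad z_t=\Pi_{U_t}(r-Gy_{t-1}),\qquad y_t=y_{t-1}+z_t\quad(t=1,\dots,T),\tag{S3}$$
and write $y_T=Mr$. The matrix $M$ is a polynomial in $G$ and the $\Pi_k$ with real coefficients. Taking $r=Gu$ shows that $\Psi=I-MG$.

**Lemma 1.** *With $Z=\sum_t|z_t|^2$,*
$$2\operatorname{Re}\langle r,y_T\rangle\ge Z+\langle Gy_T,y_T\rangle,\qquad|y_T|^2\le TZ,\qquad|r|^2\le T^2Z.\tag{S4}$$
*Consequently $W=W(G)=M^{-1}$ exists, is continuous in $G$, and satisfies*
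$$\operatorname{Re}\langle Wy,y\rangle\ge\frac{|y|^2}{2T}\qquad(y\in H).\tag{S5}$$

*Proof.* We have $\langle r,z_t\rangle=|z_t|^2+\langle Gy_{t-1},z_t\rangle$ and
$$2\operatorname{Re}\langle Gy_{t-1},z_t\rangle=\langle Gy_t,y_t\rangle-\langle Gy_{t-1},y_{t-1}\rangle-\langle Gz_t,z_t\rangle .$$
Summing over $t$ and using $G\preceq I$ gives the first inequality. The second is the Cauchy–Schwarz inequality. For the third, note that $|\Pi_{U_t}r|\le|z_t|+|y_{t-1}|\le(TZ)^{1/2}$ and that $U_1,\dots,U_T$ cover all the blocks. If $y_T=0$, then $Z=0$ and hence $r=0$, so $M$ is invertible. The first two inequalities give (S5). ∎

We define the exponent of the schedule by
$$\frac{\pi\alpha}2=\max\bigl\{\,|\arg\langle W(G)y,y\rangle|\ :\ 0\preceq G\preceq I,\ Gy=0,\ |y|=1\,\bigr\},\tag{S6}$$
where the blocks $H_k$ may have any finite dimensions.

To see that the maximum is attained, take an admissible pair $(G,y)$ and run (S3) with $r=Wy$. Let $H_k'$ be the span of $\Pi_kr,\Pi_kz_1,\dots,\Pi_kz_T$. The orthogonal projection onto $H'=\bigoplus_kH'_k$ commutes with every $\Pi_k$. Compressing $G$ to $H'$ therefore changes neither the vectors in (S3) nor the relation $Gy=0$. After padding with an identity matrix, we may assume that $H_k=\mathbb C^{T+1}$ for all $k$. The admissible pairs now form a compact set, so the maximum is attained. By (S5), $\alpha<1$.

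### 1.3 The limit in which EM is slow

**Lemma 2.** *Let $0\prec G_i\preceq I$ act on a fixed space $H$, with smallest eigenvalues $\delta_i\to0$ and rates $\rho_i$ given by (S2). Suppose that $G_i\to G$ and $\delta_iG_i^{-1}\to\Gamma$. Then $\|\Gamma\|=1$ and $G\Gamma=0$. If $X$ is the restriction of $\Gamma^{1/2}W(G)\Gamma^{1/2}$ to the range of $\Gamma$, then*
$$\lim_i\frac{\log\rho_i}{\log(1-\delta_i)}=\frac1T\min\bigl\{\operatorname{Re}(1/\mu):\mu\text{ is an eigenvalue of }X\bigr\}>0 .$$

*Proof.* The claims about $\Gamma$ follow by passing to the limit in $\|\delta_iG_i^{-1}\|=1$ and $G_i\,\delta_iG_i^{-1}=\delta_iI$. By (S5), the eigenvalues of $X$ have positive real parts. They are the nonzero eigenvalues of $\Gamma W(G)$.

The eigenvalues of $\Psi_i=I-M_iG_i$ have the form $1-\nu$ with $\nu=\delta_i/\mu$, where $\mu$ runs over the eigenvalues of $\delta_iG_i^{-1}W(G_i)$. This matrix tends to $\Gamma W(G)$. If $\mu$ tends to a nonzero limit $\mu_\infty$, then $-\delta_i^{-1}\log|1-\nu|\to\operatorname{Re}(1/\mu_\infty)$.

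If $\mu\to0$, then $|\nu|/\delta_i\to\infty$. Let $M_iG_iu=\nu u$ with $u\neq0$, and apply (S4) with $r=G_iu$ and $y_T=\nu u$. The last two inequalities give
$$Z\ge T^{-3/2}|r||y_T|\ge T^{-3/2}|\nu|\langle G_iu,u\rangle .$$
The first then gives $1-|1-\nu|^2=2\operatorname{Re}\nu-|\nu|^2\ge T^{-3/2}|\nu|$. Hence $-\delta_i^{-1}\log|1-\nu|\to\infty$, and these eigenvalues do not affect the limit. ∎

### 1.4 Matrices with numerical range in a sector

**Lemma 3.** *Let $0\le a<1$.*

(a) *If the numerical range of an $n\times n$ matrix $X$ lies in $\{z\ne0:|\arg z|\le\pi a/2\}$, then $\|X\|\le5(n+1)^a\operatorname{spr}(X)$.*

(b) *There are positive semidefinite $n\times n$ matrices $B_+$ and $B_-$ with $\|B_++B_-\|\ge n^a/8$ such that 1 is the only eigenvalue of $\mathrm e^{i\pi a/2}B_++\mathrm e^{-i\pi a/2}B_-$.*

*Proof.* (a) By increasing $a$ slightly and passing to the limit, we may assume that $a>0$ and that the numerical range lies in the open sector. Scale $X$ so that $\operatorname{spr}(X)=1$. Let $\mu_1,\dots,\mu_n$ be its eigenvalues, with multiplicity, and put $m_j=\mu_j^{1/a}$. Then $\operatorname{Re}m_j>0$ and $|m_j|\le1$. On the open sector, define
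$$b(z)=\prod_{j=1}^n\frac{z^{1/a}-m_j}{z^{1/a}+\bar m_j},\qquad f(z)=z\{1-b(z)\}.$$
The function $b$ is a holomorphic multiple of the characteristic polynomial of $X$. Hence $b(X)=0$ and $f(X)=X$.

Write $R=|z|^{1/a}$. Each factor of $b$ has modulus at most 1, so $|f(z)|\le2(n+1)^a$ when $R\le n+1$. When $R\ge n+1$, each factor is within $2/(R-1)$ of 1, and so
$$|f(z)|\le\frac{2nR^a}{R-1}\le2(n+1)^a .$$
The Crouzeix–Palencia theorem gives $\|X\|\le2(1+\sqrt2)(n+1)^a\le5(n+1)^a$.

(b) Define Toeplitz matrices $B_\pm$ by
$$\langle B_\pm v,v\rangle=\frac1{2\pi}\int_{0<\pm s<\pi}|\cot(s/2)|^a\,\Bigl|\sum_{j=1}^nv_j\mathrm e^{ijs}\Bigr|^2ds .$$
The symbol of $\mathrm e^{i\pi a/2}B_++\mathrm e^{-i\pi a/2}B_-$ is the boundary value of $\{(1+z)/(1-z)\}^a$. This function belongs to the Hardy space $H^1$ and equals 1 at the origin. The matrix is therefore triangular with unit diagonal.

Now take $v_j=n^{-1/2}$. For $|s|\le1/n$, the squared sum is at least $4n/\pi^2$ and $|\cot(s/2)|\ge n$. Thus $\|B_++B_-\|\ge4n^a/\pi^3\ge n^a/8$. ∎

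## 2 Proofs of the theorems in Section 4

### 2.1 Proof of Theorem 4.1

For part 1, write $A_kv=a_kv$, so that $a_k\ge0$ and $\sum_ka_k=\lambda$. Starting from $e_0=v$ gives $e_t=c_tv$, where $c_t=\sum_ka_kc_{s_k}$ for some times $s_k<t$. Induction gives $c_t\ge\lambda^t$.

For part 2, (S1) gives $\mathbb Eu_t=(I-\gamma G)^{t-1}Vv$. The claim follows from $GVv=(1-\lambda)Vv$ and $|Vv|^2=\lambda$.

For part 3, $\Psi$ is similar to $C_2C_1$, where
$$C_t=I-G^{1/2}\Pi_{U_t}G^{1/2}\succeq I-G\succeq0 .$$
For positive semidefinite matrices, $\operatorname{spr}(BC)=\|C^{1/2}BC^{1/2}\|=\|B^{1/2}CB^{1/2}\|$ is monotone in each factor. Hence $\rho^2\ge\operatorname{spr}\{(I-G)^2\}=\lambda^2$.

For part 4, the recursion becomes $e_t=K^{-1}J\sum_je_{t-\ell_j}$ once all workers have reported. It decouples along the eigenvectors of $J$. Each nonzero characteristic root $z$ satisfies $K\le\lambda\sum_j|z|^{-\ell_j}$, so $|z|$ is at most the stated positive solution. That solution is itself a root. Expanding the equation at $\lambda=\rho=1$ gives the limit. ∎

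### 2.2 Proof of Theorem 4.2

*Upper bound.* Take any sequence of models of dimension $P$ with $\lambda\to1$, together with their standard lifts. Every subsequence has a further subsequence along which the $A_k$ converge and Lemma 2 applies. The limit $I-G$ has rank at most $P$, and the range of $\Gamma$ lies in $\ker G$, so $X$ has order at most $P$.

By (S5) and (S6), the numerical range of $X$ lies in $\{z\neq0:|\arg z|\le\pi\alpha/2\}$. Testing $X$ on a unit vector fixed by $\Gamma$ gives $\|X\|\ge1/(2T)$. By Lemmas 2 and 3(a), the limiting speed-up is at most
$$\frac1{T\operatorname{spr}(X)}\le\frac{5(P+1)^\alpha}{T\|X\|}\le10(P+1)^\alpha .$$

*Lower bound.* We prove a slightly more general statement, which will be used again.

**Lemma 4.** *Suppose that a system has a lift with matrix $G_0$ and a unit vector $y\in\ker G_0$ such that $w=\langle W(G_0)y,y\rangle$ satisfies $|\arg w|=\pi a/2$. Then $S(P)\ge cP^a$ for some $c>0$ and all $P$. If the system is $\varepsilon$-balanced, the same bound holds for $S_\varepsilon(P)$.*

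*Proof.* Let $P_0$ be the dimension of the system. The complex conjugate system gives the value $\bar w$, so we may assume that $\arg w=\pi a/2$. Form the direct sum of $n$ copies of the system and $n$ copies of its conjugate. Denote its matrices by $A_k$, its lift by $V$, and put $G=I-VV^*$. The copies of $y$ and $\bar y$ are an orthonormal basis of a subspace $Y\subseteq\ker G$. The compression of $W(G)$ to $Y$ is $\operatorname{diag}(wI_n,\bar wI_n)$.

Take $B_\pm$ from Lemma 3(b) and put $\beta=\|B_++B_-\|$. Define $C:\mathbb C^n\to Y$ by $Cv=(B_+^{1/2}v,B_-^{1/2}v)$, and put $\Gamma=CC^*/\beta$. Then $\|\Gamma\|=1$. The nonzero eigenvalues of $\Gamma W(G)$ are those of
$$C^*W(G)C/\beta=(wB_++\bar wB_-)/\beta,$$
so they all equal $|w|/\beta$.

We now realize $\Gamma$ as a limit. For small $h>0$, let $E_h$ equal $h^2(\Gamma+hI)^{-1}$ on $\ker G$ and zero on its orthogonal complement. Then $\|E_h\|\le h$. Put
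$$R_h=(I-V^*E_hV)^{1/2},\qquad A_{k,h}=R_hA_kR_h .$$
This system has the lift $VR_h$. Since $VV^*$ is the identity on $\ker G$, the corresponding matrix is $G_h=G+E_h$. For small $h$, its smallest eigenvalue is $\delta_h=h^2/(1+h)$. Moreover $G_h\to G$ and $\delta_hG_h^{-1}\to\Gamma$ as $h\to0$. By Lemma 2, the speed-up tends to
$$\frac{\beta}{T|w|}\ge\frac{n^a}{8T|w|}.$$

Finally, replace each Hermitian matrix $A$ by its real form
$$\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{pmatrix}.$$
This is equivalent to $A\oplus\bar A$ through a unitary matrix that does not depend on $A$. We obtain real models of dimension $4nP_0$ with the same $\lambda$ and $\rho$. For $P\ge4P_0$, take $n=\lfloor P/(4P_0)\rfloor$ and pad the matrices with zeros. The finitely many smaller values of $P$ are covered by taking $A_k=\lambda I/K$ and using the positivity in Lemma 2. Direct sums, conjugation, a common congruence and padding with zeros all preserve $\varepsilon$-balance. ∎

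Applying Lemma 4 to a maximizer in (S6) completes the proof of Theorem 4.2. ∎

### 2.3 Proof of Theorem 4.3

If $d=\gcd(N,K)>1$, then groups of $d$ consecutive workers always report together. Merging each group, or splitting a merged worker into $d$ equal parts, changes neither $\lambda$ nor $\rho$ and preserves balance. We may therefore assume that $\gcd(N,K)=1$, so that $T=K$.

*The case $N=1$.* Here (S3) gives $W=I+\sum_{j<k}\Pi_kG\Pi_j$. Let $y\in\ker G$ be a unit vector, and put $g_{kj}=\langle G\Pi_jy,\Pi_ky\rangle$. Then
$$w:=\langle Wy,y\rangle=1+\sum_{j<k}g_{kj}.$$
The matrix $g$ has zero row and column sums, and $0\preceq g\preceq\operatorname{diag}(|\Pi_1y|^2,\dots,|\Pi_Ky|^2)$.

Moving the first index to the last place changes the triangular sum by $\sum_{j\ne1}g_{1j}-\sum_{k\ne1}g_{k1}=0$. We may therefore average $g$ over the $K$ cyclic shifts without changing $w$ or the trace. The average is a circulant matrix between 0 and $I/K$ that annihilates the constant vector. It has the form
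$$\tilde g_{kj}=K^{-2}\sum_{m=1}^{K-1}(1-b_m)\mathrm e^{2\pi im(k-j)/K},\qquad0\le b_m\le1 .$$
We have $\sum_{j<k}\mathrm e^{2\pi im(k-j)/K}=\frac K2\{-1+i\cot(\pi m/K)\}$ and $\sum_m\cot(\pi m/K)=0$. Hence
$$2Kw=K+1+\sum_{m=1}^{K-1}b_m\{1-i\cot(\pi m/K)\},\qquad K\operatorname{tr}g=K-1-\sum_{m=1}^{K-1}b_m.\tag{S7}$$

Every $b\in[0,1]^{K-1}$ occurs: take $H_k=\mathbb C$, $G=K\tilde g$ and $y=K^{-1/2}(1,\dots,1)$. Using the symmetry $m\leftrightarrow K-m$, we obtain
$$\tan\frac{\pi\alpha}2=\max_{b\in[0,1]^{K-1}}\frac{\sum_mb_m\cot(\pi m/K)}{K+1+\sum_mb_m}.$$
A ratio of affine functions with positive denominator attains its maximum over the cube at a vertex. Since the cotangent is decreasing, the best vertex with a given number of ones has them in the first places. This proves (2). The value is zero for $K=2$ and positive for $K\ge3$.

*A test system for all $N$.* Put $\varphi=2\pi/K$ and $\zeta=\mathrm e^{i\varphi}$. Since $\gcd(N,K)=1$, there is a primitive $K$th root of unity $\omega$ with $\omega^{-N}=\zeta$. For $0<\varepsilon\le1$, consider the $\varepsilon$-balanced system
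$$A_k=\frac1K\begin{pmatrix}1&\varepsilon\omega^{-k}\\ \varepsilon\omega^k&1\end{pmatrix},\qquad J=I.\tag{S8}$$
With sums over $j=0,\dots,K-1$, define
$$\Sigma_0=\sum_j(1-\zeta^{\ell_j}),\qquad\Sigma_1=\sum_j\omega^j\zeta^{\ell_j},\qquad\Sigma_2=\sum_j\ell_j\omega^{-j}.$$
The real part of $\Sigma_0$ is positive. Put
$$e_t=\Bigl(t,\ -\varepsilon\frac{\Sigma_2}{\Sigma_0}\omega^{Nt}\Bigr)^T,\qquad f=(f_1,0)^T,\qquad f_1=\bar\ell+\varepsilon^2\frac{\Sigma_1\Sigma_2}{K\Sigma_0}.$$
Substitution, using $\sum_j\omega^{-j}=0$, shows that
$$e_t=f+\sum_jA_{Nt-j}\,e_{t-\ell_j}\qquad(t\in\mathbb Z).$$

This is the round-robin recursion with a constant forcing term. Let $x_{k,t}$ be its copies and put $u_t=\sum_k\Pi_kVx_{k,t}$, where $V$ is the standard lift. Then $e_t=f+V^*u_t$, so
$$u_t=u_{t-1}+\Pi_{U_t}(Vf-Gu_{t-1}).$$
Thus $y_t=u_t-u_0$ solves (S3) with $r=Vf-Gu_0$. Every copy increases by $(K,0)^T$ in one period, so $y:=y_K=V(K,0)^T$. Since $V^*V=I$, we have $Gy=0$ and
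$$\langle Wy,y\rangle=\langle r,y\rangle=Kf_1.\tag{S9}$$

To evaluate $f_1$, write $K=qN+N'$ with $0\le N'<N$, and put $s=\sum_{m=1}^q(1-\zeta^m)$. Note that $\omega^{N'}=\zeta^q$. Grouping the terms by the value of $\ell_j$ gives
$$\Sigma_0=Ns+N'(1-\zeta^{q+1}),\qquad\Sigma_1=\frac{q(1-\zeta)-\zeta(1-\zeta^q)}{\omega-1}=\frac{(1-\zeta)s}{\omega-1}.$$
Writing $\ell_j=\sum_{m=0}^q1\{j\ge mN\}$ gives $\Sigma_2=-s/(1-\omega^{-1})$. Therefore
$$f_1=\bar\ell+\frac{\varepsilon^2}{K|1-\omega|^2}\cdot\frac{(1-\zeta)s^2}{\Sigma_0}.\tag{S10}$$

*Positivity for $N\ge2$.* Now $K\ge3$ and $q\le K/2$, so $q\varphi\le\pi$ and $(q+1)\varphi<2\pi$. We have
$$i(1-\zeta^m)=2\sin(m\varphi/2)\,\mathrm e^{im\varphi/2},$$
and these moduli increase for $1\le m\le q$. Pairing $m$ with $q+1-m$ shows that $\sigma=\arg(is)$ lies in $[(q+1)\varphi/4,\ q\varphi/2]$. The formula for $\Sigma_0$ then shows that $\sigma'=\arg(i\Sigma_0)$ lies in $[\sigma,\ (q+1)\varphi/2]$.

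The argument of $-(1-\zeta)s^2/\Sigma_0$ is $\varphi/2+2\sigma-\sigma'$. It lies in $[\varphi/2,\ \varphi/2+\sigma]\subset(0,\pi)$. Hence $f_1$ is not real, and (S9) and (S6) give $\alpha>0$. ∎

### 2.4 Proof of Theorem 4.4

We may again assume that $\gcd(N,K)=1$. The system (S8) is $\varepsilon$-balanced, and we have shown that $f_1$ is not real when $N\ge2$. When $N=1$, we have $q=K$ and $s=\Sigma_0=K$, so (S10) gives
$$2f_1=K+1+\varepsilon^2\{1-i\cot(\pi/K)\}.$$
Lemma 4 and (S9) now give both lower bounds.

For the upper bound, let $N=1$. The proof in Section 2.2 uses (S6) only for limits of the models under consideration, and limits of $\varepsilon$-balanced models are $\varepsilon$-balanced systems. Take such a system and a unit vector $y\in\ker G$. Then $v=V^*y$ is a unit vector with $y=Vv$ and $Jv=v$. Since $\|A_k-J/K\|\le\varepsilon/K$,
$$1-\operatorname{tr}g=\sum_k|A_kv|^2=\frac1K+\sum_k\Bigl|A_kv-\frac vK\Bigr|^2\le\frac{1+\varepsilon^2}K .$$
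By (S7), this means that $\sum_mb_m\le\varepsilon^2$. Hence
$$\tan|\arg w|\le\frac{\varepsilon^2\cot(\pi/K)}{K+1+\varepsilon^2}.$$
The upper bound of Section 2.2 therefore holds with $\alpha$ replaced by the exponent in (3). ∎

### 2.5 Proof of Theorem 4.5

*Part 1.* Start from a unit vector $e_0=v$ with $Jv=\lambda v$, and use the standard lift, so that all vectors are real. Put
$$c_t=\langle v,e_t\rangle=\langle Vv,u_t\rangle,\qquad\mathcal E_t=\langle Gu_t,u_t\rangle .$$
The quantity $\mathcal E_t/2$ is the quadratic approximation to the gap in the functional of Neal and Hinton (1998). Since $|Vv|^2=\lambda$,
$$\mathcal E_t\ge(1-\lambda)|u_t|^2\ge(1-\lambda)c_t^2/\lambda,$$
with equality at $t=1$, where $c_1=\lambda$.

For $t\ge2$, let $z=u_{t-1}-u_t=\Pi_{U_t}Gu_{t-1}$. Then
$$\mathcal E_{t-1}-\mathcal E_t=2|z|^2-\langle Gz,z\rangle=|z|^2+|V^*z|^2\ge(\lambda^{-1}+1)(c_{t-1}-c_t)^2 .$$
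Summing and applying the Cauchy–Schwarz inequality gives
$$c_1^2-c_t^2\ge\frac{\tau(c_1-c_t)^2}{t-1}.$$
Thus $c_t\le c_1$ and $(t-1)(c_1+c_t)\ge\tau(c_1-c_t)$.

Let $\psi(x)=(1-x)/(1+x)$. Since $c_1=\lambda=\psi(1/\tau)$, the last inequality says that $c_t\ge\psi(1/\tau)\,\psi\{(t-1)/\tau\}$. For $x,x'\ge0$,
$$\psi(x)\psi(x')=\psi\Bigl(\frac{x+x'}{1+xx'}\Bigr)\ge\psi(x+x').$$
Hence $c_t\ge\psi(t/\tau)$, and this also holds for $t=0$ and $t=1$. Because $v$ is an eigenvector of $D$, we have $\|\Phi_t\|_{\rm obs}\ge|c_t|$. This proves part 1.

*The effect of one stale worker.* Fix unit vectors $p^1,\dots,p^L\in\mathbb R^2$ with positive first coordinates, and let $n^k$ be a unit vector orthogonal to $p^k$. With $\delta=1-\lambda$, put
$$D=\operatorname{diag}(\delta,\delta^{1/2}),\qquad A_k=\delta^{-1/4}D^{1/2}n^k(n^k)^TD^{1/2}\quad(k=1,\dots,L).$$
Since $\|A_k\|\le\delta^{1/4}$, the matrix $I-D-\sum_{k\le L}A_k$ is positive semidefinite for small $\delta$. Divide it among the remaining $K-L\ge1$ workers. This defines a model with observed information $D$ and EM rate $\lambda$.

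Put $\xi_t=D^{1/2}e_t$. A phase of $\lceil\delta^{-3/4}\rceil$ EM iterations acts on $\xi$ by a matrix that tends to $\operatorname{diag}(1,0)$ as $\delta\to0$.

A *leg* for worker $k$, of duration $h>0$, consists of $m=\lceil h/\delta\rceil$ iterations. All workers report in the first of them, and all except worker $k$ report in the others. If the leg starts at time $s$, then
$$e_{t+1}=(J-A_k)e_t+A_ke_s\qquad(s\le t<s+m).$$
Write $p=p^k=(p_1,p_2)^T$ and $C=I+\delta^{-1/4}n^k(n^k)^T$. The recursion becomes $\xi_{t+1}-\xi_s=(I-DC)(\xi_t-\xi_s)-D\xi_s$, so
$$\xi_{s+m}=\bigl[I-\{I-(I-DC)^m\}C^{-1}\bigr]\xi_s .$$

As $\delta\to0$, we have $C^{-1}\to pp^T$ and $\delta(DC)^{-1}\to pp^T\operatorname{diag}(1,0)$. The latter matrix has the simple eigenvalues $p_1^2$ and 0. Its spectral projection $F$ for $p_1^2$ satisfies $Fp=p$. The matrix $DC$ is similar to $D+A_k$, so its eigenvalues lie in $(0,1]$. After division by $\delta$, they tend to $p_1^{-2}$ and to infinity. It follows that $(I-DC)^m\to\exp(-h/p_1^2)F$. The matrix of the leg therefore tends to
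$$I-\{1-\exp(-h/p_1^2)\}\,pp^T.\tag{S11}$$
Each leg and each EM phase begins with a report from every worker, so the matrices of consecutive phases multiply.

*Part 3.* The example has $L=2$, $p^1=(2,1)^T/\sqrt5$, $p^2=(2,-1)^T/\sqrt5$ and $h=\frac45\log6$. The matrices (S11) are $I-\frac56p^k(p^k)^T$. They map $(1,0)$ first to $(1/3,-1/3)$ and then to $(0,-1/6)$. Their product, multiplied on both sides by $\operatorname{diag}(1,0)$, is zero.

*Part 2.* We steer the error along a semicircle. Fix $\eta'\in(0,\eta)$, and put $a=(1+\eta')/2$ and $R=(1-\eta')/2$. The points
$$\xi^k=\bigl(a+R\cos(k\pi/L),\ R\sin(k\pi/L)\bigr)^T\qquad(k=0,\dots,L)$$
run from $(1,0)$ to $(\eta',0)$. They satisfy $\xi^{k-1}-\xi^k=l\,p^k$, where
$$l=2R\sin\frac\pi{2L},\qquad p^k=(\sin\beta_k,-\cos\beta_k)^T,\qquad\beta_k=\frac{(k-1/2)\pi}L .$$

The components of $\xi^{k-1}$ and $\xi^k$ along $p^k$ are $a\sin\beta_k+l/2$ and $a\sin\beta_k-l/2$. Both are positive, because $l/(2a\sin\beta_k)\le R/a<1$. Hence (S11) maps $\xi^{k-1}$ to $\xi^k$ if the duration is
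$$h_k=2\sin^2\beta_k\,\operatorname{artanh}\Bigl(\frac l{2a\sin\beta_k}\Bigr)=\frac{l\sin\beta_k}a+O(l^2),$$
where the implied constant depends only on $\eta'$. Since $\sum_kl\sin\beta_k=2R$,
$$\sum_{k=1}^Lh_k=2\,\frac{1-\eta'}{1+\eta'}+O(1/L).$$
Choose $\eta'$ close to $\eta$, and then $L$ large, so that this sum is strictly less than $2(1+\kappa)(1-\eta)/(1+\eta)$.

Run one EM phase followed by the $L$ legs, and let $t$ be the total number of iterations. As $\delta\to0$,
$$D^{1/2}\Phi_tD^{-1/2}\to\operatorname{diag}(\eta',0),\qquad\delta t\to\sum_kh_k,\qquad\delta\tau\to2 .$$
For every $K>L$ and all sufficiently small $\delta$, it follows that $\|\Phi_t\|_{\rm obs}\le\eta$ and $t\le(1+\kappa)\tau(1-\eta)/(1+\eta)$. ∎
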